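\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Minimax Rate Gap of Compressive Rate Estimation in Device-to-Device Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressive rate estimation, $N$ transmitters send $M$ pilots simultaneously, and a controller predicts the rate of every link under every schedule with at most $m$ interferers. We determine how accurately this can be done with probability $1-\delta$. If the total signal-to-noise ratio at each receiver is at most $\rho\ge1$, the optimal worst-case rate gap has order
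\[
\sqrt{\frac{\rho\,(\log(N/\delta)+m\log(e+\rho))}{M}}+\frac{\rho\,m\log(eN/m)}{M},
\]
provided that this expression is at most one, $M\le N/2$, and $N$ exceeds a universal constant. We also give the order for $\rho<1$. The upper bound is attained by linear decoders and strengthens the main theorem of Schreck, Jung and Sta\'nczak. The lower bound holds for all decoders, even with adaptive pilots and noiseless feedback. For bounded $m$, growing $\rho$ and vanishing gap we find the exact leading constant, and show that a rescaled pseudo-inverse attains it.
\end{abstract}

\section{Introduction}

Device-to-device (D2D) links let nearby terminals reuse the spectrum of a cellular network. Before admitting such a link, the network controller has to verify that all scheduled users will still meet their rate requirements. These rates depend on the cross channels between the links, and measuring them with orthogonal pilots takes one symbol per transmitter.

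Schreck, Jung and Sta\'nczak \cite{SJS} proposed to let all $N$ transmitters send $M<N$ random pilots at once, and to estimate the rates from the superpositions. Their main theorem \cite[Theorem 3]{SJS} bounds the rate gap of linear decoders, uniformly over schedules of $n$ links. For Gaussian-type concentration, no noise, total signal-to-noise ratio (SNR) $\rho$ and failure probability $\delta$, their bound has order
\begin{equation}\label{eq:old}
(1+u_0)\,\rho\,\sqrt{\frac{n\,(n\log(eN/n)+\log(1/\delta))}{M}}.
\end{equation}
Here $u_0$ bounds the spectral norm of the product of decoder and pilot matrix. No converse is given there.

Much more is known about estimating the coefficients of one vector. Random sketches estimate every coordinate of a unit vector with error $O(\sqrt{\log(N)/M})$ \cite{Mathe,CCF}. Price and Woodruff \cite{PW} and Kunsch and Wnuk \cite{KW} proved sharp non-adaptive lower bounds for such problems by hiding a sparse vector in a Gaussian background. For a single vector, adaptive measurements can do substantially better \cite{IPW}.

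In a network all receivers share the pilots, so each pilot is a matrix--vector query. For $n=1$ our problem is a variant of diagonal estimation from such queries \cite{BKS,DM}, for which Liaw et al.\ \cite{Liaw} give an adaptive lower bound by Gaussian conditioning. Amsel et al.\ \cite{Amsel} prove adaptive lower bounds for approximation with a prescribed sparsity pattern; see also \cite{MR}. Park and Nakatsukasa \cite{PN} remark that it is hard to adapt queries to all rows at once. These works concern errors in the matrix entries. As we will see, the entrywise error does not give the right order for the rates.

\subsection{Our Contribution}

We characterize the minimax rate gap in three steps.
\begin{itemize}
\item \emph{Converse.} Theorem~\ref{thm:lower} is a lower bound for every decoder and every adaptive choice of pilots.
\item \emph{Achievability.} Theorem~\ref{thm:upper} matches it with non-adaptive pilots and a linear decoder. The factor $(1+u_0)\sqrt n$ in \eqref{eq:old} disappears. Moreover, for $\rho\ge1$, the term of order $M^{-1/2}$ has $\sqrt\rho$ in place of $\rho$, and each interferer contributes $\log(e+\rho)$ to it in place of $\log(eN/n)$.
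\item \emph{Exact constant.} Theorem~\ref{thm:exact} determines the optimal gap up to a factor $1+o(1)$ at high SNR.
\end{itemize}
The upper bound uses polarization as in \cite{SJS}. Its new ingredient is that only strong interferers affect a rate to first order, and that a receiver has few of them. The converse builds on Gaussian priors as in \cite{Heinrich,Liaw} and on the hidden sparse vectors of \cite{PW,KW}. To handle all schedules and adaptive pilots, we combine these with restricted invertibility \cite{SS} and with Ramanujan signings \cite{MSS}.

\subsection{Notation}

Logarithms are natural and $x\wedge y=\min\{x,y\}$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $e_j$ for the $j$th unit vector. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. Positive constants $c,C$ may change from line to line. They are universal, except that in Theorem~\ref{thm:upper} and its proof they depend on the constants of Assumption~\ref{ass:conc}. Equality up to universal factors is written $\asymp$.

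\section{System Model}

We use the model of \cite{SJS} with unit receiver noise. The links are indexed by $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Transmitter $j$ has power $p_j\le P$, and $h_i=(h_{i,j})_j\in\mathbb C^N$ collects the channels to receiver $i$. The channels are fixed and satisfy
\begin{equation}\label{eq:class}
P\|h_i\|^2\le\rho\qquad\text{for all }i\in\mathcal N.
\end{equation}
Put $g_{i,j}=\sqrt{p_j}\,h_{i,j}$, $g_i=(g_{i,j})_j$ and $G=(g_{i,j})_{i,j}$. A schedule is a set $S\subseteq\mathcal N$ with $|S|\le n$, where $1\le n\le N$. For $i\in S$ and $T=S\setminus\{i\}$, link $i$ has rate
\[
r_i(S)=F(|g_{i,i}|,\|g_{i,T}\|),\qquad F(a,b)=\log\Bigl(1+\frac{a^2}{1+b^2}\Bigr).
\]

\section{Rate Estimation from Compressed Measurements}

\subsection{Measurements and Linear Estimators}

With pilot matrix $\Phi\in\mathbb C^{M\times N}$, receiver $i$ reports $z_i=\Phi h_i+\mu_i$, where $\mu_i$ accounts for noise and quantization.

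\begin{definition}[Linear estimator]\label{def:lin}
Let $\Psi=\Phi^HA$, where $A$ is positive semidefinite and may depend on $\Phi$. Put $\hat g_{i,j}=\sqrt{p_j}\,(\Psi z_i)_j$, $\hat a=|\hat g_{i,i}|$ and $\hat b=\|\hat g_{i,T}\|$. The \emph{plain} estimate is $\hat r_i(S)=F(\hat a,\hat b)$. The \emph{clipped} estimate is $\hat r_i(S)=F(\hat a\wedge\sqrt\rho,\hat b\wedge\sqrt\rho)$.
\end{definition}

The plain estimate is the one studied in \cite{SJS}. Clipping is needed only for very small $M$.

\subsection{Problem Statement}

The rate gap is $\Delta_i(S)=|\hat r_i(S)-r_i(S)|$. A uniform bound on it is the margin that the controller must add to each rate requirement. We compare linear estimators with the following much larger class.

\begin{definition}[Minimax rate gap]
Let $p_j=P$ for all $j$. In round $t=1,\dots,M$, a \emph{protocol} chooses $x_t\in\mathbb C^N$ from a random seed and its past observations, and observes $Gx_t$ exactly. It then outputs numbers $\hat r_i(S)$. All maps are arbitrary Borel maps. A gap $\Delta$ is \emph{achievable} if some protocol satisfies
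\[
\Pr\{\Delta_i(S)\le\Delta\text{ for all }|S|\le n,\ i\in S\}\ge1-\delta
\]
for every channel obeying \eqref{eq:class}. The infimum of the achievable gaps is denoted by $\Delta^*$.
\end{definition}

\section{Rate Gap Analysis}

Throughout, $M\ge1$, $\rho>0$, $0<\delta\le1/2$, and
\[
m=n-1,\qquad\theta=1\wedge\rho,\qquad L=\log\frac N\delta,\qquad\Gamma=L+m\log\frac{eN}m,
\]
where $m\log(eN/m)=0$ for $m=0$. Let
\[
\varepsilon_1=1\wedge\frac LM,\qquad\varepsilon_2=1\wedge\frac{m\log(e+\rho)}M,\qquad\varepsilon_3=1\wedge\frac{m\log(eN/m)}M .
\]
The rate gap is governed by $E=E_1+E_2+E_3$, where
\[
E_1=\sqrt{\theta\rho\,\varepsilon_1},\qquad E_2=\theta\sqrt{\theta\rho\,\varepsilon_2},\qquad E_3=\theta\rho\,\varepsilon_3 .
\]
The three terms come from the direct link, from errors on strong interferers, and from interferers too weak to be located.

\subsection{Tail Estimates for the Pilot Matrix}

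\begin{assumption}\label{ass:conc}
There are $c_0\ge1$ and $\kappa>0$ such that, for all unit vectors $x$ and all $0<\varepsilon\le1$,
\[
\Pr\bigl\{\bigl|\|A^{1/2}\Phi x\|^2-1\bigr|>\varepsilon\bigr\}\le c_0e^{-M\varepsilon^2/\kappa}.
\]
\end{assumption}

Let $\Phi$ have i.i.d.\ $\CN(0,1/M)$ entries. The assumption then holds with universal constants for the matched filter $\Psi=\Phi^H$, by the chi-square tail bound. For $M<N$ it also holds for the \emph{rescaled pseudo-inverse}
\[
\Psi=\tfrac NM\,\Phi^H(\Phi\Phi^H)^{-1},
\]
because $\frac MN\Psi\Phi$ is a uniformly random projector of rank $M$. Here one applies \cite[Lemma 2.2]{DG} with real dimensions $2M$ and $2N$.

In \cite[Theorem 3]{SJS} concentration is assumed for $\Phi$, but the proof applies it to $A^{1/2}\Phi$. The distinction matters. Take the unscaled pseudo-inverse, $M=N/2$, unit powers and $h_i=e_i$. Then $\hat g_{i,i}\to1/2$ and $\Delta_i(\{i\})\to\log(8/5)$ in probability as $N\to\infty$. We therefore read \eqref{eq:old} under Assumption~\ref{ass:conc}.

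\subsection{Preliminary Result}

The following lemma takes the place of \cite[Lemma 1]{SJS} and retains the curvature of the logarithm. Let
\[
d(x,y)=\frac{|x^2-y^2|}{1+(x\wedge y)^2}.
\]

\begin{lemma}\label{lem:F}
We have $\|\nabla F\|\le1$ everywhere. If $a,b,\hat a,\hat b\ge0$ and $a^2\le\rho$, then
\[
|F(a,b)-F(\hat a,\hat b)|\le\log(1+d(a,\hat a))+\log(1+\theta\,d(b,\hat b)).
\]
\end{lemma}

Section~\ref{pf:F} contains the proof.

\subsection{Non-Linear and Adaptive Rate Estimation}

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $N_0$ such that, for $N\ge N_0$, $M\le N/2$ and all $n,\rho,\delta$,
\[
\Delta^*\ge c\,(1\wedge E).
\]
\end{theorem}

We prove this in Section~\ref{pf:lower}. Since protocols have no power limit and see no noise, the bound applies to noisy or quantized feedback as well.

\subsection{Linear Rate Estimation}

Our main result is that linear estimators meet this limit.

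\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:conc} hold, and fix channels obeying \eqref{eq:class}. With probability at least $1-\delta$, the clipped estimate satisfies
\begin{equation}\label{eq:main}
\Delta_i(S)\le C\log(1+E)+\sqrt P\,\|(\Psi\mu_i)_S\|
\end{equation}
simultaneously for all $|S|\le n$, all $i\in S$ and all noise vectors $\mu_i$. If $M\ge C\Gamma$, the plain estimate satisfies the same bound.
\end{theorem}

The proof, in Section~\ref{pf:upper}, treats the receivers separately, so for receiver $i$ one may take $\rho=P\|h_i\|^2$. It also shows that thermal noise is harmless for $\rho\ge1$. Namely, for the Gaussian matched filter and independent noise $\mu_i\sim\CN(0,I/(PM))$, which corresponds to pilots of power $P$, the last term of \eqref{eq:main} can be omitted.

Each $E_l$ is at most $C\rho\sqrt{\Gamma/M}$. Hence the noise-free part of \eqref{eq:main} improves on \eqref{eq:old} by a factor of order at least $(1+u_0)\sqrt n$ for all parameters. For the rescaled pseudo-inverse, $u_0\ge N/M$. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

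\begin{corollary}\label{cor}
Let $N\ge N_0$. If $M\le N/2$ and $E\le1$, then $\Delta^*\asymp E$. If $\rho\ge1$ and $0<\Delta\le c$, the least $M$ with $\Delta^*\le\Delta$ has order
\[
\min\Bigl\{N,\ \frac{\rho\,(L+m\log(e+\rho))}{\Delta^2}+\frac{\rho\,m\log(eN/m)}{\Delta}\Bigr\}.
\]
\end{corollary}

Thus adaptivity and non-linear decoding save at most a constant factor in the worst case. At high SNR they do not even improve the leading constant.

\begin{theorem}\label{thm:exact}
Consider a sequence of parameters with $M\le N/2$, $\rho\to\infty$,
\[
\Delta_0:=\sqrt{\rho\Bigl(\frac1M-\frac1N\Bigr)\Bigl(\log\frac N\delta+m\log\rho\Bigr)}\to0
\qquad\text{and}\qquad\frac{\rho\,m\log(eN/m)}M=o(\Delta_0).
\]
Then $\Delta^*=(1+o(1))\Delta_0$. This gap is attained by Gaussian pilots and the plain estimate with the rescaled pseudo-inverse.
\end{theorem}

For bounded $n$ the last hypothesis follows from the others, since its left side is then $O(\Delta_0^2)$. Sections~\ref{pf:cor} and~\ref{pf:exact} contain the two proofs.

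\section{Examples}

Let $\rho=1$, $n=\lceil\log N\rceil$ and $\delta=1/N$, and ask for a gap of $1/\log N$. The bound \eqref{eq:old} calls for order $\log^5N$ pilots, even if $u_0$ is treated as a constant. Combining the sketching bound $\|(\hat g_i-g_i)_S\|\le C\sqrt{\rho\Gamma/M}$ with $\|\nabla F\|\le1$ gives order $\log^4N$. By Corollary~\ref{cor}, the true order is $\log^3N$.

Next let each $h_i$ have $k$ independent $\CN(0,1)$ entries and be zero elsewhere, as in \cite[Corollary 2]{SJS}. By \eqref{eq:chi} below, \eqref{eq:class} holds with $\rho=2P(k+L)$ outside an event of probability $\delta$. Theorem~\ref{thm:upper} then gives the $M^{-1/2}$ decay stated there, once the pseudo-inverse is rescaled.

\section{Conclusion}

We determined the worst-case rate gap of compressive rate estimation up to universal factors whenever $E\le1$ and $M\le N/2$, and its exact leading term at high SNR. In both senses, random pilots with a linear decoder are optimal among all adaptive protocols.

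Some questions remain. For $E>1$ our converse shows only that the gap is bounded away from zero, and we did not determine the gap for $N/2<M<N$. The constants in Theorem~\ref{thm:lower} are not optimized. Finally, the converse concerns the full class \eqref{eq:class}. For exactly sparse channels, non-linear decoders can do better \cite[Corollary 1]{SJS}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:F}}\label{pf:F}

Put $s=a^2/(1+b^2)$ and $t=b^2/(1+b^2)$. Differentiation gives
\[
\|\nabla F\|^2=\frac{4s(1-t)+4s^2t(1-t)}{(1+s)^2}=\frac{4(s-st)(1+st)}{(1+s)^2}\le1,
\]
where we used $4xy\le(x+y)^2$. For the second claim, changing $a$ to $\hat a$ with second argument $\hat b$ changes $F$ by
\[
\log\Bigl(1+\frac{|a^2-\hat a^2|}{1+\hat b^2+(a\wedge\hat a)^2}\Bigr)\le\log(1+d(a,\hat a)).
\]
For $0\le x\le y$ we have
\[
F(a,x)-F(a,y)=\log\Bigl(1+\frac{a^2}{1+y^2+a^2}\,d(x,y)\Bigr),
\]
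and the fraction is at most $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We use three published results.
\begin{itemize}
\item \emph{Restricted invertibility} \cite[Theorem 2]{SS}. Let $\Sigma\ne0$ be a real positive semidefinite $k\times k$ matrix and $0<\eta<1$. Then $\Sigma$ has a principal submatrix of order $\lfloor\eta^2\tr\Sigma/\|\Sigma\|\rfloor$ whose eigenvalues are at least $(1-\eta)^2\tr\Sigma/k$.
\item \emph{Anderson's inequality} \cite{Anderson}. If $Z$ is a centered Gaussian vector and $\mathcal K$ is a closed symmetric convex set, then $\Pr\{Z+y\in\mathcal K\}\le\Pr\{Z\in\mathcal K\}$ for all $y$.
\item \emph{Signings} \cite[Theorem 5.3, applied to a bipartite graph]{MSS}. If a square $0/1$ matrix has $m$ ones in each row and column, its ones can be given signs so that the spectral norm is at most $2\sqrt m$.
\end{itemize}
Also, for $\xi\sim\CN(0,I_k)$, $t\ge0$ and $0<\eta\le1/2$, Chernoff's bound gives
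\begin{equation}\label{eq:chi}
\Pr\{\|\xi\|^2>t\}\le2^ke^{-t/2},\qquad\Pr\{\|\xi\|^2>(1+\eta)k+t\}\le e^{-\eta t}.
\end{equation}

The first lemma yields $E_1$, $E_2$ and the exact constant.

\begin{lemma}\label{lem:gauss}
For $0<\eta\le1/100$ there is $C_\eta\ge4$ with the following property. Let $N\ge C_\eta$ and $M\le N/2$. Let the integers $q,K$ satisfy either
\[
\text{(D)}\quad q=K=1,\qquad\text{or}\qquad\text{(I)}\quad1\le q\le m,\quad C_\eta q\le K\le N/2.
\]
Put $\Lambda=L+q\log(K/q)$, and let $B,\tau>0$ satisfy
\begin{equation}\label{eq:cond}
KB^2\le\eta q\rho,\qquad\tau^2\le(1-20\eta)\rho\Bigl(\frac1M-\frac1N\Bigr),\qquad C_\eta\tau^2\Lambda\le B^2.
\end{equation}
Then
\[
\Delta^*\ge(1-10\eta)\,\psi\,\frac{2B}{1+B^2}\,\tau\sqrt\Lambda,
\]
where $\psi=1$ in case (D) and $\psi=\eta\rho/(1+B^2+\eta\rho)$ in case (I).
\end{lemma}

\begin{IEEEproof}
We take $C_\eta$ sufficiently large throughout. In both cases $\Lambda\ge q\log C_\eta$.

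\emph{Step 1: a random channel.} In case (D) let $\mathcal I=\mathcal J=\mathcal N$. In case (I) let $\mathcal I=\{1,\dots,\lfloor\eta N\rfloor\}$ and $\mathcal J=\mathcal N\setminus\mathcal I$, set $g_{i,i}=\sqrt{\eta\rho}$ for $i\in\mathcal I$, and let all other entries outside $\mathcal I\times\mathcal J$ vanish. Write $R=|\mathcal I|\ge\eta N/2$ and $D=|\mathcal J|\ge(1-\eta)N$.

Number the columns in $\mathcal J$ modulo $D$, and in row $i\in\mathcal I$ \emph{mark} the columns $(i-1)K+1,\dots,iK$. In case (D) this marks the diagonal. As $RK\ge D$, each column in $\mathcal J$ has at least $RK/(2D)$ marks. Put
\[
\ell=(1+3\eta)\frac MN,\qquad u=\frac{\tau^2}\eta,\qquad v=\frac{\tau^2\ell}{1-\ell},\qquad\beta=\frac B{\sqrt q},\qquad\omega=4u\Lambda.
\]
Draw the entries in $\mathcal I\times\mathcal J$ independently, from $\CN(\beta,u)$ if marked and from $\CN(0,v)$ otherwise. From \eqref{eq:cond} and $1-\ell\ge(1-3\eta)(1-M/N)$ we get
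\[
v\le u,\qquad vN\le(1-13\eta)\rho,\qquad\omega\le\eta^2B^2.
\]
By \eqref{eq:chi}, outside an event of probability $N(2eK/q)^qe^{-2\Lambda}\le\delta/4$,
\begin{equation}\label{eq:typ}
\sum_{j\in T}|g_{i,j}-\beta|^2\le\omega\quad\text{for every $i\in\mathcal I$ and every set $T$ of $q$ marks in row $i$.}
\end{equation}
Then $\|g_{i,T}\|\le(1+\eta)B$. Averaging over $T$, the marked entries of a row have energy at most $2\eta\rho$. Outside a further event of probability $Ne^{-2L}\le\delta/4$, the unmarked random entries of each row have energy at most
\[
v\bigl((1+\eta)N+2L/\eta\bigr)\le(1-12\eta)\rho+B^2\le(1-11\eta)\rho.
\]
So \eqref{eq:class} and \eqref{eq:typ} hold with probability at least $1-\delta/2$.

Let $\Delta$ be achievable. We can fix the seed so that, with probability at least $1-3\delta/2$ over the channel, \eqref{eq:typ} holds and all gaps are at most $\Delta$. Call this event \emph{success}.

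\emph{Step 2: the remaining uncertainty.} Condition on the observations. Each pilot is a function of earlier observations. By induction on the rounds, the conditional law of $G$ is therefore the same as if the realized pilots had been fixed in advance. In particular, the rows are independent complex Gaussian vectors.

Let $Q$ be the orthogonal projector onto $\{x\in\mathbb C^{\mathcal J}:\sum_{j\in\mathcal J}(x_t)_jx_j=0\text{ for all }t\}$. Call column $j$ \emph{good} if $1-Q_{jj}\le\ell$. Since $\tr(I-Q)\le M$, at most $M/\ell\le(1-\eta/2)D$ columns are not good. Thus at least $\eta RK/4$ marks lie in good columns. It follows that at least $\eta R/8$ rows each have at least $\eta K/8$ such marks. Select these rows.

Let $V$ and $\Sigma\preceq V\preceq uI$ be the prior and conditional covariances of a selected row. For $x\ne0$ in the range of $Q$, the observations do not depend on the component of the whitened row along $V^{-1/2}x$. Hence $\Sigma\succeq xx^H/(x^HV^{-1}x)$. For a good marked column $j$, take $x=Qe_j$, so that $x_j=\|x\|^2=Q_{jj}$. This gives
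\[
\Sigma_{jj}\ge\frac{Q_{jj}^2}{Q_{jj}^2/u+(Q_{jj}-Q_{jj}^2)/v}\ge\Bigl(\frac1u+\frac\ell{(1-\ell)v}\Bigr)^{-1}=\frac{\tau^2}{1+\eta}.
\]
Apply restricted invertibility to $\re\Sigma$ on the good marks. In each selected row it lets us select
\[
k=\max\{1,\lfloor\eta^4K/16\rfloor\}\ge\max\{q,\eta^4K/32\}
\]
marks on which $\re\Sigma\succeq s^2I$, where $s=(1-2\eta)\tau$. (For $k=1$ the diagonal bound suffices.) The real part of the row has covariance $\frac12\re\Sigma$. So the real parts of the selected entries are conditionally distributed as $Y_{i,j}+sZ_{i,j}$, where the $Z_{i,j}$ are i.i.d.\ real centered Gaussians of variance $1/2$, independent of the array $Y$.

\emph{Step 3: sums of $q$ entries cannot be localized.} Define $t>0$ by $qt^2=(1-2\eta)\Lambda$. Then $\alpha:=\Pr\{Z_{i,j}>t\}\ge c_\eta e^{-(1+\eta)t^2}$, where $c_\eta>0$ depends only on $\eta$.

A selected row has at least $q$ values $Z_{i,j}>t$ with probability at least $\frac12(1\wedge k\alpha/q)^q$. Indeed, a binomial variable with parameters $k$ and $q/k$ has median $q$, and for $\alpha<q/k$ we retain each of its successes with probability $k\alpha/q$. Since $e^{-\Lambda}=(\delta/N)(q/K)^q$ and $\Lambda\ge q\log C_\eta$,
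\[
\frac{\eta R}{16}\Bigl(\frac{k\alpha}q\Bigr)^q\ge\frac{\eta^2}{32}\Bigl(\frac{c_\eta\eta^4}{32}\Bigr)^qe^{\eta\Lambda}\,\delta\ge4\delta.
\]
Also $\eta R/16\ge4\delta$. By independence, the probability that no selected row has $q$ such values is at most $e^{-4\delta}<1-3\delta/2$.

Now condition on $Y$ and apply Anderson's inequality to the vector of all sums $\sum_{j\in T}Z_{i,j}$ over $q$ selected marks of a row, with $\mathcal K$ a cube. We conclude that intervals of length $2qst$, determined by the observations, contain all the corresponding sums $\sum_{j\in T}\re g_{i,j}$ with probability at most $e^{-4\delta}$.

\emph{Step 4: accurate rates localize these sums.} For a set $T$ of $q$ marks in row $i$, let $x=\|g_{i,T}\|^2$. Then $r_i(\{i\}\cup T)=f(x)$, where $f(x)=\log(1+x)$ in case (D) and $f(x)=\log(1+\eta\rho/(1+x))$ in case (I). On $[0,(1+\eta)^2B^2]$ the function $f$ is monotone, with
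\[
|f'|\ge\varphi:=(1-4\eta)\psi/(1+B^2).
\]
On success, the estimated rate thus confines $x$ to an interval of length $2\Delta/\varphi$. Since
\[
x=2\beta\sum_{j\in T}\re g_{i,j}-B^2+\sum_{j\in T}|g_{i,j}-\beta|^2,
\]
it confines $\sum_{j\in T}\re g_{i,j}$ to an interval of length $(2\Delta/\varphi+\omega)/(2\beta)$. By Step~3 this length exceeds $2qst$, so $\Delta\ge\varphi\,(2\beta qst-\omega/2)$. Finally, $2\beta qst\ge(1-3\eta)\,2B\tau\sqrt\Lambda$, and $\omega/2\le2\eta B\tau\sqrt\Lambda$ by \eqref{eq:cond}.
\end{IEEEproof}

The second lemma hides weak interferers. Their signs are chosen so that no pilot, however it is adapted, collects much of their energy.

\begin{lemma}\label{lem:hidden}
There is a universal $c_1>0$ such that $1\le m\le M\le c_1N$ implies
\[
\Delta^*\ge c\,\theta\min\{\theta,\ \rho\,m\log(eN/m)/M\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $K=\lfloor N/(2m)\rfloor$ and $D=mK\in[N/4,N/2]$. For small $c_1$ we have $M\le D$, the integer $K$ is as large as we wish, and $\log K\asymp\log(eN/m)$. Put
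\[
\omega=\frac1{2000}\min\Bigl\{\theta,\frac{\rho\,m\log K}M\Bigr\},\qquad v=\frac{240\,\omega M}{Dm\log K}.
\]
Choose disjoint $\mathcal I,\mathcal J\subset\mathcal N$ of size $D$. Let $\pi$ be an $m\times m$ array of independent uniform $K\times K$ permutation matrices, indexed by $\mathcal I\times\mathcal J$. For every value of $\pi$ fix a signing of norm at most $2\sqrt m$, and multiply it by $\sqrt{\omega/m}$. The resulting matrix $\Theta_\pi$ satisfies $\|\Theta_\pi\|^2\le4\omega$.

Let $G=\Theta_\pi+W$ on $\mathcal I\times\mathcal J$, where $W$ is independent of $\pi$ and has i.i.d.\ $\CN(0,v)$ entries. Set $g_{i,i}=\sqrt{\rho/2}$ for $i\in\mathcal I$, and let all other entries vanish. By \eqref{eq:chi}, with probability at least $0.9$ every row has energy at most $\rho/2+2\omega+4vD\le\rho$.

Suppose that $\Delta=\theta\omega/50$ is achievable. Then all gaps are at most $\Delta$ with probability at least $0.45$. We first show that the protocol recovers a constant fraction of $\pi$.

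A \emph{transversal} is a set with one index from each of the $m$ column blocks. The support $T_i$ of row $i$ of $\pi$ is a transversal. Let $\hat T_i$ minimize $\hat r_i(\{i\}\cup T)$ over transversals $T$, and put $X=\sum_{i\in\mathcal I}|\hat T_i\cap T_i|$. Call row $i$ \emph{quiet} if $\|W_{i,T}\|^2\le\omega/100$ for every transversal. We have
\[
\mathbb E\max_T\|W_{i,T}\|^2=mv\sum_{l=1}^K\frac1l\le2mv\log K\le1920\,c_1\omega.
\]
For small $c_1$, two applications of Markov's inequality show that at least half of the rows are quiet with probability at least $0.9$.

In a quiet row, $\|g_{i,T_i}\|^2\ge0.81\omega$, whereas $\|g_{i,T}\|^2\le0.36\omega$ for every transversal with $|T\cap T_i|\le m/4$. The derivative of $x\mapsto F(\sqrt{\rho/2},\sqrt x)$ is at most $-\theta/10$ on $[0,1]$. The rate for such a $T$ therefore exceeds the rate for $T_i$ by at least $0.045\,\theta\omega>2\Delta$. If all gaps are at most $\Delta$, each quiet row thus has $|\hat T_i\cap T_i|>m/4$. Hence $X\ge Dm/8$ with probability at least $0.35$. Fix a seed for which $\mathbb EX\ge Dm/30$.

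We now bound the information in the observations. Only the restrictions of the pilots to $\mathcal J$ reveal anything unknown. By Gram--Schmidt we may assume that these restrictions $x_t$ are orthonormal. Given $\pi$ and the past, the observation on $\mathcal I$ in round $t$ then has law $\CN(\Theta_\pi x_t,vI)$. Let $\mathbb P$ be the joint law of $\pi$ and the observations. Let $\mathbb P_0$ be their joint law when $\Theta_\pi$ is omitted from $G$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\sum_{t=1}^M\frac{\mathbb E\|\Theta_\pi x_t\|^2}v\le\frac{4\omega M}v=\frac{Dm\log K}{60}.
\]
Under $\mathbb P_0$ the guesses are independent of $\pi$. Each of the $m^2$ blocks contains $K$ guessed positions, and any $l$ of them are all correct with probability at most $(K-l)!/K!$. Therefore
\[
\mathbb E_0K^X\le\Bigl(\sum_{l=0}^K\binom Kl(K-1)^l\frac{(K-l)!}{K!}\Bigr)^{m^2}\le e^{Km^2}=e^{Dm}.
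\]
The variational inequality $\mathbb E[X\log K]\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\mathbb E_0K^X$ now yields $\log K\le60$. This is false for small $c_1$. Hence $\Delta^*\ge\theta\omega/50$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
It suffices to show $\Delta^*\ge c(1\wedge E_l)$ for $l=1,2,3$. Note that $1\wedge E_1\le\theta$, and that $1\wedge E_l\le\theta^2$ for $l=2,3$. Fix $\eta=1/100$.

For $E_1$, use case (D) of Lemma~\ref{lem:gauss} with $B^2=\eta\theta$ and $\tau^2=c\min\{\rho/M,\theta/L\}$. This gives
\begin{equation}\label{eq:E1}
\Delta^*\ge c\min\{\sqrt{\theta\rho L/M},\theta\}\ge c(1\wedge E_1).
\end{equation}
This settles $m=0$, so let $m\ge1$.

For $E_2$, put $\lambda=\lceil C_\eta\rho/\theta\rceil\ge e+\rho$. If $N<2\lambda$, then $\rho/M\ge c\theta$, and \eqref{eq:E1} gives $\Delta^*\ge c\theta\ge c\theta^2$. Otherwise use case (I) with
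\[
q=m\wedge\lfloor N/(2\lambda)\rfloor,\qquad K=\lambda q,\qquad B^2=\eta\rho/\lambda,\qquad\tau^2=c\min\{\rho/M,\theta/\Lambda\}.
\]
Here $B^2\asymp\psi\asymp\theta$, so
\[
\Delta^*\ge c\,\theta\min\bigl\{\sqrt{\theta\rho\,q\log(\lambda)/M},\ \theta\bigr\}.
\]
If $q=m$, this is at least $c(1\wedge E_2)$. If $q<m$, then $\rho q/M\ge c\theta$, and it is at least $c\theta^2$.

For $E_3$, put $y=m\rho/(\theta M)$ and $z=y\log(e+\rho)$, so that $E_2\ge\theta^2(1\wedge\sqrt z)$. If $y\ge1$, then $E_2\ge\theta^2$ and we are done. Otherwise $m<M$, and Lemma~\ref{lem:hidden} covers the case $M\le c_1N$. If $M>c_1N$, then
\[
E_3\le\theta^2y\log\frac{eN}m\le\theta^2y\log\frac{e\rho}{c_1\theta y}\le C\theta^2(z+\sqrt z).
\]
So $1\wedge E_3\le C\theta^2(1\wedge\sqrt z)\le C(1\wedge E_2)$, and the bound for $E_2$ applies.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

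Fix a receiver $i$ and write $g=g_i$ and $\sigma^2=\rho/M$. Without noise, the error $w=\hat g_i-g$ has entries $w_j=\sqrt{p_j}\,(Uh_i)_j$, where $U=\Psi\Phi-I$ is Hermitian. For unit vectors $x,y$,
\[
4\re\langle Uy,x\rangle=\langle U(y+x),y+x\rangle-\langle U(y-x),y-x\rangle.
\]
Since $\|y+x\|^2+\|y-x\|^2=4$, Assumption~\ref{ass:conc} gives $|\re\langle Uy,x\rangle|\le\varepsilon$ outside an event of probability $2c_0e^{-M\varepsilon^2/\kappa}$. Consequently, for every fixed $x\in\mathbb C^N$,
\begin{equation}\label{eq:tail}
\Pr\{|\re\langle w,x\rangle|>C\sigma\sqrt t\,\|x\|\}\le e^{-t}\qquad(1\le t\le cM).
\end{equation}

\begin{lemma}\label{lem:err}
Let $0<\zeta\le\sqrt\rho$. Put $J_0=\{j:m|g_j|^2>\zeta^2\}$, $T_0=T\cap J_0$ and $\Lambda_\zeta=\Gamma\wedge(L+m\log(e\rho/\zeta^2))$. With probability at least $1-\delta/(2N)$, both of the following hold.
\begin{enumerate}
\item If $L\le cM$, then $|w_i|\le C\sigma\sqrt L$.
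\item If $\Gamma\le cM$, then every $T$ with $|T|\le m$ satisfies $\|w_T\|\le C\sigma\sqrt\Gamma$ and
\[
|\re\langle w,g_{T_0}\rangle|\le C\sigma\sqrt{\Lambda_\zeta}\,\|g_{T_0}\|,\qquad|\re\langle w,g_{T\setminus T_0}\rangle|\le C\sigma\sqrt{\Lambda_\zeta}\,\zeta.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For the first claim, apply \eqref{eq:tail} to the real and imaginary parts of $w_i$ with $t=L+3$. The second claim is trivial for $m=0$, so let $m\ge1$. To bound $\|w_T\|$, apply \eqref{eq:tail} with $t=C\Gamma$ to $\frac12$-nets of the unit spheres of all $\mathbb C^T$ with $|T|=m$. These nets have at most $25^m\binom Nm$ points in total. Each of these two steps fails with probability at most $\delta/(6N)$.

For $k\ge1$ let $J_k=\{j:4^{-k}\zeta^2<m|g_j|^2\le4^{1-k}\zeta^2\}$. Since $\|g\|^2\le\rho$, we have $|J_k|\le4^km\rho/\zeta^2$ for all $k\ge0$. The number $n_k$ of subsets of $J_k$ with at most $m$ elements therefore satisfies
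\begin{equation}\label{eq:count}
\log n_k\le m\log\min\{e\,4^k\rho/\zeta^2,\ eN/m\}.
\end{equation}
For each such subset $T'$ of a non-empty $J_k$, apply \eqref{eq:tail} to $x=g_{T'}$ with
\[
t_k=\log n_k+L+(k\wedge\log N)+3.
\]
We have $t_k\le C\Gamma$, so this is allowed, and also $t_k\le C(1+k)\Lambda_\zeta$. At most $N$ of the sets $J_k$ are non-empty, so the total failure probability is at most $3e^{-3}\delta/N\le\delta/(6N)$. The case $k=0$ gives the bound for $T_0$. For $k\ge1$ we have $\|g_{T\cap J_k}\|\le2^{1-k}\zeta$. Summing over $k\ge1$ gives the last bound, because $\sum_k2^{-k}\sqrt{1+k}<\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
First let $\mu_i=0$, and work on the event of Lemma~\ref{lem:err} with $\zeta^2=\theta$. Let $a=|g_{i,i}|$ and $b=\|g_T\|$. Clipping cannot increase $d(a,\hat a)$ or $d(b,\hat b)$, and it makes both at most $\rho$.

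If $L\le cM$, then
\[
d(a,\hat a)\le\frac{|w_i|\,(2(a\wedge\hat a)+|w_i|)}{1+(a\wedge\hat a)^2}\le2\sqrt\theta\,|w_i|+|w_i|^2\le C(E_1+\rho\varepsilon_1).
\]
Otherwise $\rho\le C\rho\varepsilon_1$, so the final bound holds after clipping.

Next suppose $\Gamma\le cM$. We have $\hat b^2-b^2=2\re\langle w,g_T\rangle+\|w_T\|^2$. If $\hat b\ge b/2$, then $1+(b\wedge\hat b)^2\ge(1+b^2)/4$. If $\hat b<b/2$, then $d(b,\hat b)\le b^2\le4\|w_T\|^2$. In both cases,
\[
d(b,\hat b)\le\frac{8|\re\langle w,g_T\rangle|}{1+b^2}+4\|w_T\|^2\le C\sigma\sqrt{\Lambda_\zeta}\,\frac{b+\sqrt\theta}{1+b^2}+C\sigma^2\Gamma.
\]
The last fraction is at most $2\sqrt\theta$. Also $\Lambda_\zeta/M\le\varepsilon_1+2\varepsilon_2$ and $\Gamma/M\le\varepsilon_1+\varepsilon_3$. Hence
\[
\theta\,d(b,\hat b)\le C(E+\rho\varepsilon_1).
\]
If $\Gamma>cM$, then $\varepsilon_1+\varepsilon_3\ge c$, and this bound holds after clipping.

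Since $\rho\varepsilon_1\le E_1+E_1^2$, Lemma~\ref{lem:F} gives
\[
\Delta_i(S)\le2\log(1+C(E+E^2))\le C'\log(1+E).
\]
Clipping was not used if $\Gamma\le cM$. Noise moves the pair $(\hat a,\hat b)$, clipped or not, by at most $\sqrt P\,\|(\Psi\mu_i)_S\|$ in Euclidean norm. As $\|\nabla F\|\le1$, a union bound over $i$ proves \eqref{eq:main}.

For the remark on thermal noise, include the noise in $w$, and put $x'_j=\sqrt{p_j}\,x_j$. Given $\Phi$, the noise adds to $\re\langle w,x\rangle$ a centered Gaussian of variance $\|\Phi x'\|^2/(2PM)$. Outside an event of probability $c_0e^{-M/\kappa}$, this variance is at most $\|x\|^2/M\le\sigma^2\|x\|^2$. So \eqref{eq:tail} still holds, and no other property of $w$ was used.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

The Gaussian matched filter gives $\Delta^*\le CE$ for every $M$. With Theorem~\ref{thm:lower} this proves the first claim. It also shows that the stated number of pilots suffices, since $N$ orthogonal pilots give gap zero. Conversely, let $M\le N/2$ and $\Delta^*\le\Delta\le c$. For small $c$, Theorem~\ref{thm:lower} gives $E\le C\Delta<1$. As $\rho\ge1$, all three $\varepsilon_l$ are then below one. Solving the inequalities $E_l\le C\Delta$ for $M$ proves necessity. \qed

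\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Since $M\le N/2$, we have $\Delta_0^2\asymp\sigma^2(L+m\log\rho)$. The hypotheses therefore imply
\[
N\to\infty,\qquad\rho m/M\to0,\qquad\sigma^2\Gamma=o(\Delta_0),\qquad\Gamma/M\to0.
\]

\emph{Lower bound.} Fix $\eta$ and apply Lemma~\ref{lem:gauss} with $B=1$ and $\tau^2=(1-20\eta)\rho(1/M-1/N)$. Use case (D) if $m=0$, and otherwise case (I) with $q=m$ and $K=m\lfloor\eta\rho\rfloor$. All conditions of the lemma eventually hold. Moreover, $\psi\to1$ and $\Lambda=(1+o(1))(L+m\log\rho)$. Letting $\eta\to0$ gives $\liminf\Delta^*/\Delta_0\ge1$.

\emph{Upper bound.} Fix $0<\zeta<1$ and a receiver $i$. We may assume $g\ne0$. Work on the event of Lemma~\ref{lem:err}, where now $\sigma\sqrt{\Lambda_\zeta}\le C\Delta_0$ eventually. The real Hessian of $\log(1+\|x\|^2)$ has norm at most $2$. Taylor's formula thus gives, uniformly in $S$,
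\[
\hat r_i(S)-r_i(S)=\alpha_1\re(\bar g_{i,i}w_i)-\alpha_2\re\langle w,g_T\rangle+O(\sigma^2\Gamma),
\]
where
\[
\alpha_1=\frac2{1+a^2+b^2},\qquad\alpha_2=\frac{2a^2}{(1+b^2)(1+a^2+b^2)}\le2.
\]
Let $\alpha_1^0,\alpha_2^0$ be these coefficients with $b_0=\|g_{T_0}\|$ in place of $b$, and put
\[
x(T_0)=\alpha_1^0\,g_{i,i}\,e_i-\alpha_2^0\,g_{T_0}.
\]
By Lemma~\ref{lem:F}, $\|x(T_0)\|=\|\nabla F(a,b_0)\|\le1$. Also $|\langle g,x(T_0)\rangle|=|\alpha_1^0a^2-\alpha_2^0b_0^2|\le2$. Since $0\le b^2-b_0^2\le\zeta^2$, we have $(1-2\zeta^2)\alpha_l^0\le\alpha_l\le\alpha_l^0$ for $l=1,2$. Lemma~\ref{lem:err} now yields
\begin{equation}\label{eq:taylor}
\Delta_i(S)\le|\re\langle w,x(T_0)\rangle|+C\zeta\Delta_0+o(\Delta_0).
\end{equation}

Write $\Psi\Phi=\frac NM\Pi$, where $\Pi$ is a uniformly random projector of rank $M$, and let $\beta=\|\Pi g\|^2/\|g\|^2$. The powers are equal, so unitary invariance gives
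\[
w=\Bigl(\frac NM\beta-1\Bigr)g+\frac NM\sqrt{\beta(1-\beta)}\,\|g\|\,\xi,
\]
with $\xi$ uniform on the unit sphere of $g^\perp$. By Assumption~\ref{ass:conc}, outside an event of probability $\delta/(4N)$,
\[
\Bigl|\frac NM\beta-1\Bigr|\le C\sqrt{L/M}=o(\Delta_0),
\]
where we used $\rho\to\infty$. Then the first summand of $w$ contributes $o(\Delta_0)$ to \eqref{eq:taylor}, and the squared coefficient of $\xi$ is at most $(1+o(1))\rho(N-M)/M$.

For $\|x\|\le1$, the spherical cap bound \cite[Lemma 2.2]{Ball} in real dimension $2N-2$ reads $\Pr\{|\re\langle\xi,x\rangle|>t\}\le2e^{-(N-1)t^2}$. By \eqref{eq:count} there are at most $(e\rho/\zeta^2)^m$ sets $T_0$. So, outside a further event of probability $\delta/(4N)$, all of them satisfy
\[
|\re\langle\xi,x(T_0)\rangle|^2\le\frac{L+m\log(e\rho/\zeta^2)+\log8}{N-1}=(1+o(1))\,\frac{L+m\log\rho}N.
\]
Inserting this in \eqref{eq:taylor} gives $\Delta_i(S)\le(1+C\zeta+o(1))\Delta_0$ for all $S$, with failure probability at most $\delta/N$. The error terms do not depend on the channel. A union bound over $i$, followed by $\zeta\to0$, completes the proof. \qed

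\end{document}
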